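\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hD}{\widehat D}
\newcommand{\hth}{\widehat\theta}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}

\title[Network spillovers under dense measurement error]{Minimax Rates and a Sharp Noise Threshold for Network Spillovers under Dense Measurement Error}
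\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies a spatial autoregressive panel with $n$ units and $T$ periods whose adjacency matrix is observed with an error in every entry. Li, de Paula and Wang (2026) denoise the matrix under a low-rank plus sparse model and obtain an error bound that is at least linear in the noise level. We correct the GMM moments instead. If the errors are bounded by $w$, the corrected estimator converges at the minimax rate $(nT)^{-1/2}+w$. This requires no rank or sparsity condition and no restriction on how the errors depend on the data. If the errors are independent, centered and sub-Gaussian with scale $\sigma$, the bias can be reduced to second order. For low-rank plus sparse networks with bounded rank and moderately growing degrees, $\sqrt{nT}$-consistent estimation is then possible if and only if $\sigma=O(\min\{(nT)^{-1/4},T^{-1/2}\})$. Below this order our estimators are asymptotically equivalent to GMM with the true network. The earlier result requires $\sigma=o((nT\log n)^{-1/2})$ for Gaussian errors.
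\end{abstract}

\maketitle

\noindent Keywords: spatial autoregression, measurement error, thresholding, bias correction, minimax rate

\section{Introduction}

Estimators of spillover effects use an adjacency matrix twice, to form the spatial lags and to form their instruments \citep{KP98,Lee07,BDF09}. In trade, production and financial data, nearly every entry of this matrix is recorded with some error. The researcher sees $W=W_0+E$, while outcomes are generated by $W_0$. Although each entry of $E$ may be small, there are about $n^2$ of them, and conventional GMM can be inconsistent. We ask how accurately the spillover parameter can be estimated in this situation, and how much noise standard inference can tolerate.

The closest work is \citet{LPW26}, henceforth LPW. They model $W_0$ as a low-rank matrix plus a sparse matrix, estimate both parts, and insert the result into GMM. Their main theorem bounds the estimation error by $(nT)^{-1/2}+\mathcal R^*_{nT}$, where $\mathcal R^*_{nT}$ grows with the rank, the number of sparse links, and the spectral and entrywise norms of $E$. They obtain asymptotic normality when $\sqrt{nT}\,\mathcal R^*_{nT}\to0$, and they give no lower bound.

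Other work treats different kinds of error. \citet{LQT24} show that errors of total absolute size $o(n)$ leave two-stage least squares consistent. For dense noise this requires entries of size $o(1/n)$. \citet{LQT25} adjust for misclassified binary links, and \citet{BH25} correct the moments using an estimated distribution of the network. \citet{Hos26} adjusts the network inside the GMM criterion, which can reduce bias but in general leads to a pseudo-true value. \citet{HL26} obtain $\sqrt n$ inference for noisy random dot product graphs whose latent positions enter the outcome equation. Their setting and ours are not nested.

We keep the model of LPW and improve their theorem in three ways.

First, suppose only that $\|E\|_{\max}\le w$. We construct an estimator with error $O_p((nT)^{-1/2}+w)$ (Theorem~\ref{thm:arb}). The rank, the sparsity and the spectral norm of $E$ play no role, and $E$ may depend on the covariates and disturbances in any way. Under the assumptions of LPW, $\mathcal R^*_{nT}$ is always at least of order $w$ (Proposition~\ref{prop:compare}). It can diverge in cases where our estimator is asymptotically equivalent to GMM with the true network.

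Second, when the errors are centered we remove the term that is linear in the noise level (Theorem~\ref{thm:cent}). For independent Gaussian errors with standard deviation $\sigma$, on low-rank plus sparse networks of bounded rank and moderate degree, the condition for standard inference improves
\[
\text{from}\quad \sigma\ll (nT\log n)^{-1/2}\qquad\text{to}\quad \sigma\ll\min\{(nT)^{-1/4},\,T^{-1/2}\}.
\]
In a single cross-section, $\|E\|_2$ may therefore grow almost as fast as $n^{1/4}$. The error variances may be unknown and may differ across links.

Third, we prove lower bounds (Theorem~\ref{thm:low}). They show that the first rate is minimax and that the new threshold is sharp (Corollary~\ref{cor:main}). The exponent $1/4$ comes from an exact construction in which weak links at unknown locations imitate a change in the spillover parameter.

Several of our tools are known. Soft thresholding of $W$ is the first step of the algorithm of LPW, and the use of an $\ell_1$ bound as approximate sparsity is classical \citep{DJ94,BL08}. Our correction is a Taylor expansion around a pilot estimate, as in \citet{RLTV08}, \citet{KL23} and \citet{CK26}. Those papers split the sample. Here the network is observed once, and thresholding supplies the independence we need. The second moment calculation over permutations in the lower bound follows \citet{WXY20}, \citet{KN22} and \citet{EH23}.

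Section~\ref{sec:mot} recalls the existing bound and explains the correction. Section~\ref{sec:meth} defines the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

\section{Motivation}\label{sec:mot}

We observe $W$ and $\{Y_t,X_t\}_{t\le T}$, where
\begin{equation}\label{eq:model}
Y_t=\lambda_0W_0Y_t+X_t\beta_0+W_0X_t\gamma_0+\varepsilon_t,\qquad W=W_0+E.
\end{equation}
Here $Y_t\in\mathbb R^n$, and $X_t$ is $n\times K$ with columns $X_{jt}$ and entries $x_{t,ij}$. The parameter is $\theta=(\lambda,\beta\T,\gamma\T)\T$. Put
\[
B_0=(I-\lambda_0W_0)^{-1},\qquad U_t(\theta)=\lambda Y_t+X_t\gamma,\qquad \pi(\theta)=\lambda\beta+\gamma .
\]
Then \eqref{eq:model} gives
\begin{equation}\label{eq:U}
Y_t=X_t\beta_0+W_0U_t(\theta_0)+\varepsilon_t,\qquad U_t(\theta_0)=B_0\{X_t\pi(\theta_0)+\lambda_0\varepsilon_t\}.
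\end{equation}

For a matrix $A$, the norms $\|A\|_1$, $\|A\|_\infty$, $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{\max}$ are the largest absolute column sum, the largest absolute row sum, and the spectral, Frobenius, nuclear and entrywise maximum norms. We write $|A|_{1,1}=\sum_{ij}|A_{ij}|$, and $\|A\|_{(3)}$ for the $\ell_3$ norm of the singular values. The largest number of nonzero entries in a row or column is $\deg_{\max}(A)$, and $\off(A)$ is $A$ with its diagonal set to zero. Absolute values, minima and inequalities of matrices are entrywise.

\subsection{The bound for the plug-in estimator}
LPW assume $W_0=L_0+S_0$, where $L_0$ has rank $r$ and entries $O(a_n)$, and $S_0$ has $m_s$ nonzero off-diagonal entries. They also assume that $\|E\|_2\le w_{2n}$ and $\|E\|_{\max}\le w$ with probability tending to one. Under further regularity conditions, their Theorem~2 gives the error $O_p((nT)^{-1/2}+\mathcal R^*_{nT})$ whenever $\mathcal R^*_{nT}\to0$, where
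\begin{equation}\label{eq:Rstar}
\mathcal R^*_{nT}=(1+\|B_0\|_2)(1+\|W_0\|_2+\rho_n)^{d+1}\,\frac{(r\vee1)\rho_n+(w+a_n)m_s}{n}.
\end{equation}
Here $\rho_n=w_{2n}+a_n+(w+a_n)\sqrt{m_s}$, and $d$ is the highest power of the network in the instruments. Their Theorem~3 gives the same rate for a supervised estimator.

Despite the factor $1/n$, this bound is never smaller than order $w$. Instrument relevance forces $m_s$ to be at least of order $n$, as Proposition~\ref{prop:compare} shows.

\subsection{Why only a trace matters}
Suppose that $W_0$ is replaced by a non-random matrix $M$, and that the covariates are centered and independent across units. By \eqref{eq:U}, the residual at $\theta_0$ is $\varepsilon_t+(W_0-M)U_t(\theta_0)$. The sample moment with instrument $M^\ell X_{jt}$ therefore has expectation
\begin{equation}\label{eq:bias}
n^{-1}\tr\{D_j(M^\ell)\T(W_0-M)B_0\},
\end{equation}
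where $D_j=T^{-1}\sum_t\E[X_t\pi(\theta_0)X_{jt}\T]$ is diagonal.

This is one smooth scalar function of $W_0$, and it is much easier to estimate than $W_0$. Under the usual stability conditions it is Lipschitz in $\|\cdot\|_{\max}$ with a constant that does not grow with $n$, which leads to the rate $w$. When $E$ is centered, a Taylor expansion lets the errors average out inside the trace.

\section{Methodology}\label{sec:meth}

\subsection{Estimation}
Fix a set of pairs $(\ell,j)$ with $0\le\ell\le d$ and $1\le j\le K$, and let $Z_t(M)$ have the corresponding columns $M^\ell X_{jt}$. The sample moments with regressors built from $A$ and instruments built from $M$ are
\[
\bar g(\theta,A,M)=\frac1{nT}\sum_{t=1}^TZ_t(M)\T\{Y_t-X_t\beta-AU_t(\theta)\}.
\]
The GMM estimator based on a moment function $g$ minimizes $g(\theta)\T\widehat\Lambda^{-1}g(\theta)$ over $\Theta$. The \emph{oracle} $\hth_{\rm or}$ is based on $\bar g(\theta,W_0,W_0)$.

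\subsection{The corrected estimators and the split estimator}
Let $s_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$, applied entrywise. We threshold $W$ at a high level $\eta$ and at the noise level:
\[
M=s_\eta(W),\qquad V=s_{2w}(W),\qquad R=W-V .
\]
The matrix $M$ keeps only strong links and is used in the moments. The matrix $V$ is the pilot for estimating the bias \eqref{eq:bias}.

Let $\Phi_\lambda(A)=A(I-\lambda A)^{-1}$ and $B_V=(I-\lambda V)^{-1}$. We estimate $\Phi_\lambda(W_0)$ by
\begin{equation}\label{eq:Phi}
\widehat\Phi^{(1)}_\lambda=\Phi_\lambda(V)+B_VRB_V,\qquad
\widehat\Phi^{(2)}_\lambda=\widehat\Phi^{(1)}_\lambda+\lambda B_VRB_VRB_V .
\end{equation}
Let $\hD_{jj'}$ be the diagonal matrix with $i$th entry $T^{-1}\sum_tx_{t,ij}x_{t,ij'}$. For a matrix $F$, let $b(\theta;F)$ have coordinates
\[
b_{\ell j}(\theta;F)=\frac1n\sum_{j'=1}^K\pi_{j'}(\theta)\tr\big[\hD_{jj'}(M^\ell)\T\{(I-\lambda M)F-M\}\big].
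\]
The choice $F=\Phi_\lambda(W_0)$ gives the sample version of \eqref{eq:bias}, because
\begin{equation}\label{eq:ident}
(I-\lambda M)\Phi_\lambda(W_0)-M=(W_0-M)(I-\lambda W_0)^{-1}.
\end{equation}
For $p=1,2$, the \emph{corrected estimator} $\hth_p$ is the GMM estimator based on
\[
g^{(p)}(\theta)=\bar g(\theta,M,M)-b(\theta;\widehat\Phi^{(p)}_\lambda).
\]
It is defined arbitrarily if $I-\lambda V$ is singular for some $\theta\in\Theta$, an event whose probability will tend to zero. The \emph{split estimator} $\hth_{\rm sp}$ is the linear GMM estimator based on $\bar g(\theta,W,M)$. It uses the raw network in the regressors and the strong links in the instruments. None of these estimators fits a low-rank component.

\section{Asymptotic theory}\label{sec:theory}

Throughout, $n\to\infty$, the sequence $T=T_n\ge1$ is arbitrary, and $K$ and $d$ are fixed. The model and the numbers $w,\sigma,\eta$ may depend on $n$, but the positive constants $c$ and $C$ do not. We call $\hth$ \emph{oracle-equivalent} if $\sqrt{nT}(\hth-\hth_{\rm or})\to_p0$. Such an estimator inherits any limit law of the oracle, in particular the law $\mathcal N(0,\Sigma_{GMM})$ in Theorem~2(c) of LPW.

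\begin{assumption}[Parameters and adjacency matrix]\label{as:net}
The set $\Theta$ is fixed and compact, and it contains the ball of radius $c$ around $\theta_0$. Let $\bar\lambda=\max_\Theta|\lambda|$. The matrix $W_0$ is non-random, and $W_0=W_{0,b}+W_{0,u}$ with disjoint supports, where
\[
\bar\lambda\|W_0\|_\infty\le1-c,\qquad \bar\lambda\|W_{0,b}\|_1\le1-c,\qquad u_n:=|W_{0,u}|_{1,1}=o(\sqrt n).
\]
\end{assumption}

These are the stability conditions of LPW. The part $W_{0,u}$ accommodates their dominant units, which form finitely many columns with sums $o(\sqrt n)$. The matrix $W_0$ may have full rank and no zero off-diagonal entry.

\begin{assumption}[Covariates and disturbances]\label{as:x}
The arrays $(x_{t,ij})_{t,j}$ are independent across $i$, with $\E x_{t,ij}=0$ and $\E x_{t,ij}^4\le C$. For each $i$ and $j$, the covariance matrix of $(x_{t,ij})_{t\le T}$ has spectral norm at most $C$. Given $X=(X_t)_t$, the vector $\varepsilon=(\varepsilon_t)_t$ has mean zero and a covariance matrix of spectral norm at most $C$.
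\end{assumption}

Demeaning over time preserves these conditions, and it removes individual effects and time-invariant covariate means. Both are therefore allowed when the next assumption holds for the demeaned data.

\begin{assumption}[Instruments and weight matrix]\label{as:iv}
The matrix $G_n=\E[\partial\bar g(\theta,W_0,W_0)/\partial\theta\T]$ satisfies $\|G_nv\|_2\ge c\|v\|_2$ for all $v$. Moreover, $\widehat\Lambda^{-1}$ is symmetric and converges in probability to a positive definite matrix $\Lambda^{-1}$.
\end{assumption}

\begin{assumption}[Noise and tuning]\label{as:noise}
We have $w>0$ and $\P(\|E\|_{\max}\le w)\to1$. The threshold satisfies $w/\eta\to0$ and $\eta\le\eta_0$, where $\eta_0\in(0,1]$ is a sufficiently small constant depending only on $c,C,K,d$ and $\Theta$.
\end{assumption}

As in LPW, the bound $w$ is used for tuning. The constant $\eta_0$ is fixed in Lemma~\ref{lem:gmm}.

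\begin{theorem}[Performance under arbitrary errors]\label{thm:arb}
Suppose Assumptions~\ref{as:net}--\ref{as:noise} hold. The matrix $E$ may depend on $(X,\varepsilon)$ in any way.

\noindent\textbf{(a) Rate.} With $\eta=\eta_0$,
\[
\|\hth_1-\theta_0\|_2=O_p\big((nT)^{-1/2}+w\big).
\]
\noindent\textbf{(b) Oracle equivalence.} If $\sqrt{nT}\,w\to0$ and $\eta=(\sqrt{nT}\,w)^{1/2}$, then $\hth_1$ is oracle-equivalent.
\end{theorem}

LPW do not center the covariates, but their conditions force the means to be nearly zero. The next result shows that Theorem~\ref{thm:arb} extends to their setting and that its rate is never worse than theirs.

\begin{proposition}[Comparison with the plug-in bound]\label{prop:compare}
Suppose Assumptions 1--7 of LPW hold, including the conditional moment conditions referred to in their Assumption 6(i), and suppose the instruments include $X_t$.
\begin{enumerate}[(a)]
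\item We have $\|\E X_{jt}\|_2=O(1)$ and $w=O(\mathcal R^*_{nT})$.
\item If $w\to0$, both conclusions of Theorem~\ref{thm:arb} hold when $\hth_1$ is computed from the original data for $T\le\sqrt n/(1+u_n)$, and from time-demeaned data otherwise.
\end{enumerate}
\end{proposition}

\begin{example}[Many weak links]
Let each unit have a few strong links and $n^{0.4}$ weak ones, all in $S_0$. Take $w=n^{-0.6}$ and $d=2$. Then $\rho_n\ge n^{0.1}$, and \eqref{eq:Rstar} gives $\mathcal R^*_{nT}\ge n^{0.1}$, so the plug-in bound does not yield consistency. Theorem~\ref{thm:arb} gives oracle equivalence for $T=o(n^{0.2})$. $\blacksquare$
\end{example}

The term $w$ cannot be removed without more information about $E$. We now assume that the errors are centered.

\begin{assumption}[Centered errors]\label{as:cent}
We have $u_n=0$, $\E E=0$, and $X$ is independent of $(E,\varepsilon)$. For some $\sigma\le w$, one of the following holds.
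\begin{enumerate}[(i)]
\item $\operatorname{Var}\{\tr(AE)\}\le\sigma^2\|A\|_F^2$ for every non-random $A$.
\item The entries of $E$ are independent, with variances at most $\sigma^2$.
\end{enumerate}
\end{assumption}

The dependence between $E$ and $\varepsilon$ remains unrestricted, so the measurement error may be endogenous. Condition (i) is weaker than (ii). It covers symmetric noise, the sample covariance error in Example~1 of LPW, and the endogenous error in their Assumption~8.

The latent network now matters through the matrix $H=\min\{|W_0|,w\}$, which caps each link at the noise level. Define
\[
h_2=n^{-1}\|H\|_F^2,\qquad h_3=n^{-1}\inf\{\|\bar H\|_{(3)}^3:\bar H\ge H\}.
\]
Both are $O(w)$ when $u_n=0$, since $\|H\|_F^2\le w|W_0|_{1,1}$ and $\|A\|_{(3)}^3\le\|A\|_2\|A\|_F^2$. They are much smaller under low-rank plus sparse structure. If $W_0=L+S$ with $\deg_{\max}(S)\le k$, then $H$ is bounded by $|L|$ plus $w$ times the indicator matrix of the support of $S$. Hence
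\begin{equation}\label{eq:h}
h_2\le2\big(\|L\|_F^2/n+kw^2\big),\qquad h_3\le4\big(\|L\|_F^3/n+k^2w^3\big).
\end{equation}
Assumption~1 of LPW gives $\|L_0\|_2^2\le\|L_0\|_1\|L_0\|_\infty=O(1)$, so that $\|L_0\|_F^2=O(r)$.

\begin{theorem}[Performance under centered errors]\label{thm:cent}
Suppose Assumptions~\ref{as:net}--\ref{as:noise} hold, and consider the following three cases.

\noindent\textbf{(a) First-order correction.} Assumption~\ref{as:cent}(i) holds, $\hth=\hth_1$, and
\[
\delta_n=\sigma/\sqrt n+h_2 .
\]
\noindent\textbf{(b) Second-order correction.} Assumption~\ref{as:cent}(ii) holds, $\hth=\hth_2$, and
\[
\delta_n=\sigma/\sqrt n+\sigma^2/\eta+h_3 .
\]
\noindent\textbf{(c) The split estimator.} Assumption~\ref{as:cent}(ii) holds, $\|E\|_2=O_p(w_{2n})$ with $w_{2n}=o(\sqrt{nT})$, $\hth=\hth_{\rm sp}$, and
\[
\delta_n=\sigma/\sqrt n+\sigma^2/\eta+w_{2n}/\sqrt{nT}.
\]
In each case $\|\hth-\theta_0\|_2=O_p((nT)^{-1/2}+\delta_n)$. If also $\eta\to0$ and $\sqrt{nT}\,\delta_n\to0$, then $\hth$ is oracle-equivalent.
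\end{theorem}

We turn to lower bounds. Let $n\ge6$, and let $W^\circ$ be the network made of $2\lfloor n/6\rfloor$ disjoint directed triangles with unit weights, the remaining units being isolated. Let $\mathcal M_n$ be the set of outcome models with $K=1$ and the following properties.
\begin{itemize}
\item All covariates and disturbances are independent, with laws $\mathcal N(0,1)$ and $\mathcal N(0,\sigma_0^2)$ respectively, where $\sigma_0^2\in[1/2,2]$.
\item $W_0$ has zero diagonal and $\deg_{\max}(W_0)\le3$.
\item $\|W_0-W^\circ\|_1$, $\|W_0-W^\circ\|_\infty$ and $\|\theta_0-(1/4,1,0)\T\|_2$ are at most $c_0$.
\end{itemize}
For a small absolute constant $c_0$, these models satisfy Assumptions~\ref{as:net}--\ref{as:iv} with $u_n=0$, $\Theta=[-1/3,1/3]\times[-2,2]^2$, $\widehat\Lambda=I$ and instruments $X_t,W_0X_t,W_0^2X_t$. We verify this in the proof.

\begin{theorem}[Lower bounds]\label{thm:low}
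There is an absolute constant $c_1>0$ such that the following hold for all $n\ge6$, $T\ge1$ and every estimator $\widetilde\lambda$ based on $W$ and $\{Y_t,X_t\}_{t\le T}$.

\noindent\textbf{(a) Arbitrary errors.} Let $0<w\le1$. For some model in $\mathcal M_n$ and some non-random $E$ with zero diagonal and $\|E\|_{\max}\le\|E\|_2\le w$,
\[
\P\Big\{|\widetilde\lambda-\lambda_0|\ge c_1\Big(\frac1{\sqrt{nT}}+w\Big)\Big\}\ge\frac38 .
\]
\noindent\textbf{(b) Gaussian errors.} Let $0<\sigma\le1$, and let $E$ be independent of $(X,\varepsilon)$, with zero diagonal and i.i.d.\ $\mathcal N(0,\sigma^2)$ entries elsewhere. For some model in $\mathcal M_n$,
\[
\P\Big\{|\widetilde\lambda-\lambda_0|\ge c_1\Big(\frac1{\sqrt{nT}}+\frac\sigma{\sqrt n}+\min\Big\{\sigma^2,\frac1T\Big\}\Big)\Big\}\ge\frac38 .
\]
\end{theorem}

Part (a) shows that the rate in Theorem~\ref{thm:arb} is minimax, and that knowing $W_0$ to be sparse would not improve it.

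To compare part (b) with Theorem~\ref{thm:cent}, let $w=3\sigma\sqrt{\log n}\to0$. Let $\mathcal P_n$ be the class of models that satisfy Assumptions~\ref{as:net}--\ref{as:iv} and \ref{as:cent}(ii), and for which $\E e^{zE_{ij}}\le e^{z^2\sigma^2/2}$ for all real $z$. Its specification and constants are fixed so that it contains the models of Theorem~\ref{thm:low}(b). For $k=k_n\ge3$, let $\mathcal P_n(k)$ be the subclass with $W_0=L+S$, $\|L\|_F\le C$ and $\deg_{\max}(S)\le k$. An estimator attains a rate on a class if its error is of that order in probability along every sequence of models from the class.

\begin{corollary}[Minimax rates and the noise threshold]\label{cor:main}\leavevmode
\begin{enumerate}[(a)]
\item If $n\sigma^2=O(1)$, the minimax rate on $\mathcal P_n$ is $(nT)^{-1/2}+\sigma/\sqrt n$, and $\hth_{\rm sp}$ attains it.
\item If $T\sigma^2=O(1)$ and $k^2\sigma(\log n)^{3/2}=O(1)$, the minimax rate on $\mathcal P_n(k)$ is $(nT)^{-1/2}+\sigma^2$.
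\item Let $k=O((nT)^{1/8}/\log n)$. The rate $(nT)^{-1/2}$ is attainable on $\mathcal P_n(k)$ if and only if
\[
\iota_n:=\sigma\max\{(nT)^{1/4},\,T^{1/2}\}=O(1).
\]
It is attained with $\eta=\min\{\eta_0,\iota_n\}$ by using $\hth_{\rm sp}$ when $n\sigma\le\sqrt T$ and $\hth_2$ otherwise. If $\iota_n\to0$, this estimator is oracle-equivalent.
\end{enumerate}
\end{corollary}

\begin{example}[Dense Gaussian noise]
For i.i.d.\ Gaussian errors, any valid $w$ is at least of order $\sigma\sqrt{\log n}$. By Proposition~\ref{prop:compare}, the normality condition of LPW therefore requires $\sigma=o((nT\log n)^{-1/2})$.

Take $\sigma=n^{-1/2}$, so that $E$ and $W_0$ have spectral norms of the same order. That condition then fails for every $T$, and the plug-in bound is at least of order $\sqrt{\log n/n}$. Corollary~\ref{cor:main}(a) gives the optimal rate $(nT)^{-1/2}+n^{-1}$ without any rank or sparsity condition. On the class in part (c), we obtain oracle equivalence for all $T=o(n)$. $\blacksquare$
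\end{example}

\begin{remark}[Scope of the lower bounds]
As in the theory of LPW, the weights may be signed and the row sums of $W_0$ are unknown. The proof of Theorem~\ref{thm:low} uses both features. We do not claim the same lower bounds for a network known to be nonnegative and row-normalized. $\blacksquare$
\end{remark}

\section{Conclusions}\label{sec:conc}

Dense error in the adjacency matrix biases the GMM moments through a few traces, and these can be estimated more accurately than the network. Correcting for them gives the minimax rate under arbitrary bounded errors, with no low-rank or sparse model. Under independent centered errors it gives standard inference up to the noise level at which $\sqrt{nT}$-consistency becomes impossible.

Two questions about centered errors remain open. When $n\sigma^2$ and $T\sigma^2$ both diverge, our upper bound contains $\sigma^2$ while our lower bound contains only $\sigma/\sqrt n+1/T$. This region lies beyond the threshold in Corollary~\ref{cor:main}(c). When $n\sigma^2$ diverges, we also do not know how far the term $h_3$, and with it the degree restriction, can be reduced. The results are theoretical, and we have not examined finite-sample performance or data-driven thresholds.

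\appendix
\numberwithin{equation}{section}

\section{Proofs of main results}

\subsection{Notation}
The constant $C$ may change from line to line, but it never depends on $n,T,w,\sigma$ or $\eta$. We take $n$ large enough that $\eta\ge2w$. Fix a constant $\varrho>\bar\lambda$ such that $\varrho\|W_0\|_\infty$ and $\varrho\|W_{0,b}\|_1$ are at most $1-c/2$. Define
\[
\cS=\{(i,j):|W_{0,ij}|>w\},\qquad \cT=\{(i,j):|W_{0,ij}|>\eta/2\}\subset\cS .
\]
Then $|\cT|\le Cn/\eta$ and $w^2|\cS|\le\|H\|_F^2$. For a set $\mathcal I$ of pairs, $\one_{\mathcal I}$ is its indicator matrix, and $E_{\mathcal I}$ is $E$ with the entries outside $\mathcal I$ set to zero. The vector of ones is $\one$.

Let $\cE=\{\|E\|_{\max}\le w\}$, and let $E^c$ be $E$ with each entry clipped to $[-w,w]$. In the proofs we compute $M$ and $V$ from $W_0+E^c$. This changes nothing on $\cE$, whose probability tends to one. Put $M_0=s_\eta(W_0)$, $V_0=s_{2w}(W_0)$ and $\Delta=W_0-V$.

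If $\tau\ge2w$ and $|e|\le w$, then $s_\tau(a+e)$ lies between $0$ and $a$, is within $\tau+w$ of $a$, and vanishes when $|a|\le\tau/2$. Also, $s_\tau$ is $1$-Lipschitz. Hence $M$ is a function of $E_\cT$, $V$ is a function of $E_\cS$, and for every realization
\begin{gather}
|M|,|M_0|,|V|,|V_0|\le|W_0|,\quad |W_0-M|,|W_0-M_0|\le\min\{|W_0|,2\eta\},\quad |\Delta|\le3H,\label{eq:F1}\\
|M-M_0|\le|E^c_\cT|\le w\one_\cT\le(2w/\eta)|W_0|,\qquad |V-V_0|\le|E^c_\cS|\le w\one_\cS\le H.\label{eq:F2}
\end{gather}

Write $\hD$ for any of the matrices $\hD_{jj'}$. Its diagonal entries are independent and have bounded second moments, so $\E\|\hD\|_F\le C\sqrt n$. A \emph{majorant} of $A$ is a non-random matrix $\bar A\ge|A|$. If $\bar A$ is a majorant of $A$ on $\cE$, then, whatever the dependence between $A$ and $X$,
\begin{equation}\label{eq:maj}
\E\big[|\tr(\hD A)|;\cE\big]\le C\tr\bar A .
\end{equation}

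Call a real or complex random matrix \emph{tame} if it has a majorant $\bar A=\bar A_1+\bar A_2$ with nonnegative summands such that
\[
\|\bar A\|_\infty\le C,\qquad\|\bar A_1\|_1\le C,\qquad|\bar A_2|_{1,1}\le Cu_n .
\]
Call it \emph{small} if in addition $\|\bar A_1\|_{\max}\le C\eta$. By \eqref{eq:F1}, $W_0-M$ and $W_0-M_0$ are small. When $u_n=0$, transposes of tame matrices are tame, and their majorants have bounded spectral norm.

\subsection{Some useful lemmas}

\begin{lemma}\label{lem:tame}
Suppose Assumption~\ref{as:net} holds. Let $P,P',Q$ be tame and let $N$ be small.
\begin{enumerate}[(a)]
\item $P+Q$ and $PQ$ are tame, and $PN$ and $NP$ are small. If $|A|\le|W_0|$ and $|z|\le\varrho$, then $A$ and $(I-zA)^{-1}$ are tame, with majorants that do not depend on $z$.
\item $P\T Q$ has a majorant with Frobenius norm at most $C\sqrt n$ and spectral norm at most $C(1+u_n)$. The matrix $P\T N$ has a majorant with Frobenius norm at most $C(\sqrt{n\eta}+u_n)$ and trace at most $C(n\eta+u_n)$.
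\item If $\|F\|_{\max}\le\epsilon$, then $P\T P'FQ$ has a majorant with trace at most $Cn\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\bar P\bar Q=\bar P_1\bar Q_1+(\bar P_1\bar Q_2+\bar P_2\bar Q)$. The claims about products follow from
\[
|ABD|_{1,1}\le\|A\|_1|B|_{1,1}\|D\|_\infty,\qquad \|ABD\|_{\max}\le\|A\|_\infty\|B\|_{\max}\|D\|_1 .
\]
By the Neumann series, $(I-zA)^{-1}$ has the majorant $\bar B=(I-\varrho|W_0|)^{-1}$, whose row sums are bounded. Take $\bar B_1=(I-\varrho|W_{0,b}|)^{-1}$, whose column sums are bounded. Then $\bar B_2=\bar B-\bar B_1=\varrho\bar B_1|W_{0,u}|\bar B$ satisfies $|\bar B_2|_{1,1}\le Cu_n$.

(b) Use the majorant $\bar P_1\T\bar N_1+(\bar P_1\T\bar N_2+\bar P_2\T\bar N)$. The entries of the bracket sum to $(\bar P_1\one)\T\bar N_2\one+(\bar P_2\one)\T\bar N\one\le Cu_n$, which bounds its trace and its norms. For the first term, $\|\bar P_1\|_2$ and $\|\bar N_1\|_2$ are bounded, and
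\[
\|\bar N_1\|_F^2\le\|\bar N_1\|_{\max}|\bar N_1|_{1,1}\le Cn\eta,\qquad \tr(\bar P_1\T\bar N_1)\le|\bar P_1|_{1,1}\|\bar N_1\|_{\max}\le Cn\eta.
\]
The same argument with $1$ in place of $\eta$ applies to $P\T Q$.

(c) We have $|P'F|\le C\epsilon\one\one\T$. So $C\epsilon(\bar P\T\one)(\bar Q\T\one)\T$ is a majorant. Both vectors have Euclidean norm at most $C(\sqrt n+u_n)\le C\sqrt n$.
\end{proof}

For a matrix $A$, define the bilinear forms
\[
\mathcal B_\varepsilon(A)=\frac1{nT}\sum_tX_{jt}\T A\varepsilon_t,\qquad \mathcal B_X(A)=\frac1{nT}\sum_tX_{jt}\T AX_{j't}.
\]
We suppress the indices $j$ and $j'$. Note that
\begin{equation}\label{eq:diag}
\mathcal B_X(A)=\mathcal B_X(\off A)+n^{-1}\tr(\hD A).
\end{equation}

\begin{lemma}\label{lem:forms}
Suppose Assumption~\ref{as:x} holds.
\begin{enumerate}[(a)]
\item For non-random $A$, the forms $\mathcal B_\varepsilon(A)$ and $\mathcal B_X(\off A)$ have mean zero and standard deviation at most $C\|A\|_F/(n\sqrt T)$. The standard deviations of $\tr(\hD A)$ and $\tr(|\hD|A)$ are at most $C\|A\|_F$.
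\item Let $X$ be independent of $(E,\varepsilon)$, and let $A$ be a function of $E$ with $\|A\|_2=O_p(\alpha_n)$. Then $\mathcal B_\varepsilon(A)$ and $\mathcal B_X(\off A)$ are $O_p(\alpha_n/\sqrt{nT})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Conditioning on $X$ gives $\E(\sum_tX_{jt}\T A\varepsilon_t)^2\le C\sum_t\E\|A\T X_{jt}\|_2^2\le CT\|A\|_F^2$. For $i\ne i'$, the variables $\sum_tx_{t,ij}x_{t,i'j'}$ have mean zero and are uncorrelated across distinct unordered pairs $\{i,i'\}$. The variance of each is the trace of a product of two $T\times T$ covariance matrices, so it is at most $CT$. This proves the bound for $\mathcal B_X(\off A)$. The last claim follows from the independence of the entries of $\hD$.

(b) Given $(E,\varepsilon)$, the second moment of $\sum_tX_{jt}\T A\varepsilon_t$ is at most $C\|A\|_2^2\sum_t\|\varepsilon_t\|_2^2=O_p(\alpha_n^2nT)$. For the other form, apply (a) given $E$ and use $\|A\|_F\le\sqrt n\|A\|_2$.
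\end{proof}

Let $g_0=\bar g(\theta_0,W_0,W_0)$. By Lemmas~\ref{lem:tame} and \ref{lem:forms} and \eqref{eq:diag}, $g_0=O_p((nT)^{-1/2})$, and the Jacobian of the oracle moments is $G_n+o_p(1)$. We next study the infeasible moment functions
\[
g^*(\theta)=\bar g(\theta,M,M)-b(\theta;\Phi_\lambda(W_0)),\qquad g^\circ(\theta)=\bar g(\theta,W_0,M).
\]
Let $\bar\Theta$ be the convex hull of $\Theta$, and let $\partial g$ denote the Jacobian in $\theta$.

\begin{lemma}\label{lem:infeasible}
Suppose Assumptions~\ref{as:net} and \ref{as:x} hold, $\eta\le1$ and $w/\eta\to0$. For $g\in\{g^*,g^\circ\}$,
\begin{gather}
\sup_{\theta\in\bar\Theta}\|\partial g(\theta)-G_n\|_2\le C\eta+o_p(1),\label{eq:jac}\\
g(\theta_0)=g_0+O_p\Big(\frac{\sqrt\eta+u_n/\sqrt n}{\sqrt{nT}}\Big)+O_p\Big(\frac w\eta\Big).\label{eq:val}
\end{gather}
Under Assumption~\ref{as:cent}, the last term in \eqref{eq:val} can be replaced by $o_p((nT)^{-1/2})$.
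\end{lemma}

\begin{proof}
Let $A_\ell=(M^\ell)\T(W_0-M)B_0$. By \eqref{eq:U}, \eqref{eq:ident} and \eqref{eq:diag},
\begin{equation}\label{eq:gstar}
g^\circ_{\ell j}(\theta_0)=\mathcal B_\varepsilon\big((M^\ell)\T\big),\qquad
g^*_{\ell j}(\theta_0)=g^\circ_{\ell j}(\theta_0)+\lambda_0\mathcal B_\varepsilon(A_\ell)+\sum_{j'}\pi_{j'}(\theta_0)\mathcal B_X(\off A_\ell).
\end{equation}
Next, substitute $Y_t=B_0(X_t\beta_0+W_0X_t\gamma_0+\varepsilon_t)$ into the Jacobians of $\bar g(\theta,M,M)$ and $g^\circ$, which do not depend on $\theta$. Each entry is a bounded linear combination of forms $\mathcal B_\varepsilon(A)$ and $\mathcal B_X(A)$ with $A=(M^\ell)\T Q$, where $Q$ is a product of boundedly many factors from $\{M,W_0,B_0\}$.

\textbf{Step 1: replacing $M$ by $M_0$.} By telescoping and \eqref{eq:F2}, this changes each matrix in these forms by a matrix with majorant $(w/\eta)\bar P\T\bar Q$, where $\bar P$ and $\bar Q$ are tame. With $v_t$ equal to $\varepsilon_t$ or $X_{j't}$, the form changes by at most
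\[
\frac w\eta\cdot\frac1{nT}\sum_t(\bar P|X_{jt}|)\T(\bar Q|v_t|).
\]
The row sums of $\bar P$ and $\bar Q$ are bounded, so every coordinate of the two vectors has bounded second moment. The change is therefore $O_p(w/\eta)$, whatever the dependence between $E$ and $(X,\varepsilon)$.

Under Assumption~\ref{as:cent}, the change in each matrix has spectral norm at most $Cw/\eta$. Lemma~\ref{lem:forms}(b) then shows that the forms in \eqref{eq:gstar} change by $O_p(w/(\eta\sqrt{nT}))=o_p((nT)^{-1/2})$.

\textbf{Step 2: the forms at $M_0$.} The non-random matrices $M_0^\ell-W_0^\ell$ and $(W_0-M_0)B_0$ are small, by telescoping and Lemma~\ref{lem:tame}(a). Lemmas~\ref{lem:tame}(b) and \ref{lem:forms}(a) applied to \eqref{eq:gstar} give \eqref{eq:val}.

By the same lemmas, each form in the Jacobians is within $O_p(n^{-1/2})$ of its mean, which is $0$ or $n^{-1}\tr(A\,\E\hD)$. Replacing $M_0$ by $W_0$ turns the mean Jacobian into $G_n$. It changes each $A$ by terms $P\T N$ and $N\T P$ with $P$ tame and $N$ small, so it changes the mean by at most $C(\eta+u_n/n)$.

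\textbf{Step 3: the derivative of the correction.} By \eqref{eq:ident}, each entry of the Jacobian of $\theta\mapsto b(\theta;\Phi_\lambda(W_0))$ is a bounded linear combination of terms $n^{-1}\tr\{\hD(M^\ell)\T(W_0-M)Q\}$. Here $Q$ is $(I-\lambda W_0)^{-1}$ or its derivative in $\lambda$. By Lemma~\ref{lem:tame}, such a term is bounded on $\bar\Theta$ by $n^{-1}\tr(|\hD|\bar A)$, where $\bar A$ is non-random, $\tr\bar A\le C(n\eta+u_n)$ and $\|\bar A\|_F\le C\sqrt n$. By Lemma~\ref{lem:forms}(a), this is at most $C\eta+o_p(1)$. This proves \eqref{eq:jac}.
\end{proof}

\begin{lemma}\label{lem:gmm}
Choose $\eta_0\le1$ with $C\eta_0\le c/4$, where $C$ is from \eqref{eq:jac} and $c$ is from Assumption~\ref{as:iv}. Suppose Assumptions~\ref{as:net}--\ref{as:noise} hold. Let $g$ be a continuously differentiable moment function such that, for $\tilde g=g^*$ or $\tilde g=g^\circ$ and some $\delta_n\to0$,
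\begin{equation}\label{eq:close}
\sup_{\bar\Theta}\big(\|g-\tilde g\|_2+\|\partial g-\partial\tilde g\|_2\big)=O_p(\delta_n).
\end{equation}
Put $\delta_n'=\delta_n$ under Assumption~\ref{as:cent}, and $\delta_n'=\delta_n+w/\eta$ otherwise. Then the GMM estimator based on $g$ has error $O_p((nT)^{-1/2}+\delta'_n)$. It is oracle-equivalent if $\eta\to0$ and $\sqrt{nT}\,\delta'_n\to0$.
\end{lemma}

\begin{proof}
With probability tending to one, $\|\partial g-G_n\|_2\le c/2$ on $\bar\Theta$. Integrating along the segment from $\theta_0$ to $\hth$ gives $\|g(\hth)-g(\theta_0)\|_2\ge(c/2)\|\hth-\theta_0\|_2$. Since $\hth$ minimizes the criterion, $\|g(\hth)\|_2=O_p(\|g(\theta_0)\|_2)$. The rate now follows from Lemma~\ref{lem:infeasible}.

Under the additional conditions, $\partial g=G_n+o_p(1)$ uniformly, $g(\theta_0)=g_0+o_p((nT)^{-1/2})$, and $\hth$ is interior with probability tending to one. The first-order condition gives
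\begin{equation}\label{eq:linear}
\hth-\theta_0=-(G_n\T\Lambda^{-1}G_n)^{-1}G_n\T\Lambda^{-1}g_0+o_p((nT)^{-1/2}).
\end{equation}
The same argument gives \eqref{eq:linear} for $\hth_{\rm or}$.
\end{proof}

\begin{lemma}\label{lem:noise}
Suppose Assumption~\ref{as:cent}(ii) holds. Let $\mathcal I$ be a non-random set of pairs, and let $A$ and $A'$ be complex matrices that are functions of $(X,E_{\mathcal I^c})$. Write $\E'$ for expectation given $(X,E_{\mathcal I^c})$. Then
\[
\E'|\tr(AE_{\mathcal I})|\le\sigma\|A\|_F,\qquad \E'|\tr(AE_{\mathcal I}A'E_{\mathcal I})|\le3\sigma^2\|A\|_F\|A'\|_F .
\]
\end{lemma}

\begin{proof}
The first bound is a variance calculation. The second trace is the sum of $A_{li}A'_{jk}E_{ij}E_{kl}$ over $(i,j),(k,l)\in\mathcal I$. The terms with $(i,j)=(k,l)$ contribute at most $\sigma^2\sum_{ij}|A_{ji}A'_{ji}|\le\sigma^2\|A\|_F\|A'\|_F$ in absolute mean. The other products $E_{ij}E_{kl}$ are centered and uncorrelated across distinct unordered pairs of links. Their sum has second moment at most $2\sigma^4\|A\|_F^2\|A'\|_F^2$.
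\end{proof}

\subsection{Proofs of Theorems \ref{thm:arb} and \ref{thm:cent}}
We first reduce \eqref{eq:close} for $g^{(p)}$ to a pointwise bound. For complex $z$ with $|z|\le\varrho$, write $B=(I-zW_0)^{-1}$, $B_V=(I-zV)^{-1}$ and $J(M)=(M^\ell)\T(I-zM)$. Set
\[
f_p(z)=n^{-1}\tr\big[\hD J(M)\{\widehat\Phi^{(p)}_z-\Phi_z(W_0)\}\big].
\]
Each coordinate of $g^*(\theta)-g^{(p)}(\theta)$ is a sum of $K$ terms of the form $\pi_{j'}(\theta)f_p(\lambda)$. By \eqref{eq:F1}, $f_p$ is analytic on a neighborhood of the disc $|z|\le\varrho$. Cauchy's formula gives
\[
\sup_{|\lambda|\le\bar\lambda}\big(|f_p(\lambda)|+|f_p'(\lambda)|\big)\le C\int_0^{2\pi}|f_p(\varrho e^{i\phi})|\,d\phi .
\]
Thus \eqref{eq:close} holds for $g^{(p)}$ once we show that
\begin{equation}\label{eq:goal}
\sup_{|z|\le\varrho}\E\big[|f_p(z)|;\cE\big]\le C\delta_n .
\end{equation}
We will use the identities
\begin{equation}\label{eq:res}
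\Phi_z(W_0)-\Phi_z(V)=B_V\Delta B,\qquad B=B_V+zB_V\Delta B,\qquad R=\Delta+E .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
By \eqref{eq:res}, $\widehat\Phi^{(1)}_z-\Phi_z(W_0)=B_VRB_V-B_V\Delta B$. On $\cE$ we have $\|R\|_{\max}\le2w$ and $\|\Delta\|_{\max}\le3w$. Apply Lemma~\ref{lem:tame}(c) with $P=M^\ell$, $P'=(I-zM)B_V$ and $Q\in\{B_V,B\}$, and then apply \eqref{eq:maj}. This gives \eqref{eq:goal} with $\delta_n=w$.

Lemma~\ref{lem:gmm} therefore applies with $\delta_n'\le2w/\eta$. The choice $\eta=\eta_0$ proves (a). The choice in (b) gives $\sqrt{nT}\,w/\eta=\eta\to0$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cent}]
In each case $\delta_n\to0$, because $\sigma\le w$, $w/\eta\to0$ and $h_2,h_3=O(w)$. By Lemma~\ref{lem:gmm}, it suffices to prove \eqref{eq:goal} in cases (a) and (b), and \eqref{eq:close} in case (c).

Since $u_n=0$, tame matrices have majorants with bounded row sums, column sums and spectral norm. Let $A$ be a product of boundedly many tame factors, of which at least $q\in\{2,3\}$ are bounded entrywise by $CH$. Replace $q$ such factors by a multiple of any $\bar H\ge H$, and replace the others by their majorants. H\"older's inequality for Schatten norms and \eqref{eq:maj} give
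\begin{equation}\label{eq:holder}
n^{-1}\E\big[|\tr(\hD A)|;\cE\big]\le Ch_q .
\end{equation}

\textbf{Part (a).} By \eqref{eq:res},
\[
\widehat\Phi^{(1)}_z-\Phi_z(W_0)=B_VEB_V-zB_V\Delta B_V\Delta B .
\]
By \eqref{eq:F1} and \eqref{eq:holder}, the second term contributes at most $Ch_2$ to \eqref{eq:goal}.

For the first term, compare $J(M)B_VEB_V$ with $J(M_0)B_{V_0}EB_{V_0}$. By telescoping and the resolvent identity, the difference is a bounded linear combination of products. Each product contains $E$ once, one factor from $\{M-M_0,(M-M_0)\T,V-V_0\}$, and tame factors. On $\cE$ we have $|E|\le w\one\one\T$, and by \eqref{eq:F2} the second factor is bounded by $w\one_\cS$ or its transpose. So each product has a majorant whose trace is at most $Cw^2|\cS|\le Cnh_2$, and \eqref{eq:maj} applies.

It remains to bound $n^{-1}\tr\{B_{V_0}\hD J(M_0)B_{V_0}E\}$. Condition on $X$ and apply Assumption~\ref{as:cent}(i) to the real and imaginary parts. The absolute mean is at most $C\sigma\E\|\hD\|_F/n\le C\sigma/\sqrt n$.

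\textbf{Part (b).} Let $\mathcal L(F)=B_VFB_V+zB_V\Delta B_VFB_V+zB_VFB_V\Delta B_V$. Iterating \eqref{eq:res} gives the exact expansion
\begin{equation}\label{eq:second}
\widehat\Phi^{(2)}_z-\Phi_z(W_0)=\mathcal L(E)+zB_VEB_VEB_V-z^2B_V\Delta B_V\Delta B_V\Delta B .
\end{equation}
We treat the errors on $\cS^c$, on $\cS\setminus\cT$ and on $\cT$ in turn.

\emph{Step 1.} Substitute $E=E_\cS+E_{\cS^c}$ in \eqref{eq:second}. On $\cE$ we may replace $E_\cS$ by the tame matrix $E^c_\cS$. The matrices $M,V,\Delta$ and $E^c_\cS$ are functions of $E_\cS$. Hence every term of $nf_2(z)$ that contains $E_{\cS^c}$ has one of the two forms in Lemma~\ref{lem:noise}, with $\mathcal I=\cS^c$, $\|A\|_F\le C\|\hD\|_F$ and $\|A'\|_F\le C\sqrt n$. After the replacement we drop the restriction to $\cE$ and apply that lemma. These terms contribute at most $C(\sigma/\sqrt n+\sigma^2)$ to \eqref{eq:goal}.

\emph{Step 2.} What remains is \eqref{eq:second} with $E_\cS$ in place of $E$. By \eqref{eq:res}, it differs from
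\begin{equation}\label{eq:rest}
BE_\cS B+zBE_\cS BE_\cS B
\end{equation}
by a bounded linear combination of products with at least three factors from $\{\Delta,E_\cS\}$. Indeed, the terms of $BE_\cS B-\mathcal L(E_\cS)$ contain $\Delta$ at least twice, and the terms of $BE_\cS BE_\cS B-B_VE_\cS B_VE_\cS B_V$ contain it at least once. By \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:holder}, these products contribute at most $Ch_3$.

\emph{Step 3.} The pilot $V$ does not appear in \eqref{eq:rest}, and $J(M)$ is a function of $E_\cT$. Substitute $E_\cS=E_\cT+E_{\cS\setminus\cT}$. The argument of Step~1 with $\mathcal I=\cS\setminus\cT$ shows that the terms containing $E_{\cS\setminus\cT}$ contribute at most $C(\sigma/\sqrt n+\sigma^2)$. We are left with
\[
n^{-1}\tr\{\hD J(M_0)BE_\cT B\}+n^{-1}\tr(\hD F),
\]
where
\[
F=\{J(M)-J(M_0)\}BE_\cT B+zJ(M)BE_\cT BE_\cT B .
\]
By Lemma~\ref{lem:noise}, the first term has absolute mean at most $C\sigma/\sqrt n$. By \eqref{eq:F2}, $\|J(M)-J(M_0)\|_F\le C\|E_\cT\|_F$. Therefore $\sum_i|F_{ii}|\le\|F\|_*\le C\|E_\cT\|_F^2$. As $\hD$ is independent of $F$,
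\[
n^{-1}\E|\tr(\hD F)|\le C\sigma^2|\cT|/n\le C\sigma^2/\eta .
\]
The three steps prove \eqref{eq:goal}.

\textbf{Part (c).} We have
\[
g^\circ(\theta)-\bar g(\theta,W,M)=\frac1{nT}\sum_tZ_t(M)\T E(\lambda Y_t+X_t\gamma).
\]
This is linear in $\theta$. Its coefficients are bounded linear combinations of $\mathcal B_\varepsilon(A)$ and $\mathcal B_X(A)$, where $A=(M^\ell)\T EQ$ and $Q$ is tame and non-random. By Lemma~\ref{lem:forms}(b), $\mathcal B_\varepsilon(A)$ and $\mathcal B_X(\off A)$ are $O_p(w_{2n}/\sqrt{nT})$. For the trace in \eqref{eq:diag}, write
\[
A=(M^\ell)\T E_{\cT^c}Q+(M_0^\ell)\T E_\cT Q+(M^\ell-M_0^\ell)\T E_\cT Q .
\]
By Lemma~\ref{lem:noise}, the first two terms contribute $O_p(\sigma/\sqrt n)$. The third has nuclear norm at most $C\|E_\cT\|_F^2$, so it contributes $O_p(\sigma^2/\eta)$ as in Step~3. This proves \eqref{eq:close}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
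\begin{proof}
Let $a=1/4$ and $n_0=\lfloor n/6\rfloor$, and let $S$ be the $3\times3$ cyclic permutation matrix.

We first check the claim about $\mathcal M_n$. Only Assumption~\ref{as:iv} needs an argument. We have $S(I-aS)^{-1}=(a^2I+S+aS^2)/(1-a^3)$, and $I,S,S^2$ are orthonormal for the inner product $\tr(A\T B)/3$. At $W^\circ$ and $\theta_0=(a,1,0)\T$, the columns of $-G_n$ are therefore $6n_0/n\ge1/2$ times the vectors $(a^2,1,a)\T/(1-a^3)$, $(1,0,0)\T$ and $(0,1,0)\T$. These are linearly independent. The entries of $G_n$ are normalized traces, and they are Lipschitz in $\theta_0$ and in $W_0$ for the spectral norm, uniformly in $n$. So Assumption~\ref{as:iv} holds on $\mathcal M_n$ when $c_0$ is small.

We use the standard testing bound. Suppose two mixtures of models are within $1/4$ in total variation, $\lambda_0$ is constant within each mixture, and the two values differ by $h$. Then any estimator errs by at least $h/2$ with probability at least $3/8$ under one of the models. It suffices to treat each term of the two bounds separately. Below, $\epsilon>0$ is a sufficiently small absolute constant.

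\textbf{Step 1: the term $(nT)^{-1/2}$.} Keep $W_0=W^\circ$, $\beta_0=\sigma_0^2=1$ and $\gamma_0=0$, with $E=0$ in part (a). Compare $\lambda_0=a$ with $\lambda_0=a+h$. The data from one triangle in one period are centered Gaussian, with a nonsingular covariance that is smooth in $\lambda_0$. The total Kullback--Leibler divergence is thus at most $CnTh^2$. Take $h=\epsilon/\sqrt{nT}$ and apply Pinsker's inequality.

\textbf{Step 2: the terms $w$ and $\sigma/\sqrt n$.} With the other parameters as in Step~1, the pairs $(W^\circ,a)$ and $((1+h)W^\circ,a/(1+h))$ give the same law of $(X,Y)$. For part (a), take $h=\epsilon w$, with $E=hW^\circ$ in the first model and $E=0$ in the second. Then $W$ is also the same. For part (b), the divergence between the two laws of $W$ is at most $nh^2/(2\sigma^2)$, and we take $h=\epsilon\sigma/\sqrt n$.

\textbf{Step 3: two linked triangles.} For the remaining term, let $\delta^2=\epsilon\min\{\sigma^2,1/T\}$, and set
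\[
O=(S-aI)(I-aS)^{-1},\qquad \nu=(1+a\delta^2)^{-1},\qquad a'=\nu(a+\delta^2),\qquad s^2=1+2\delta^2 .
\]
The matrix $O$ is orthogonal, because $(S-aI)\T(S-aI)=(I-aS)\T(I-aS)$. Also $a'-a=\nu(1-a^2)\delta^2\ge\delta^2/2$. Join a left and a right triangle through the adjacency matrix
\[
W_\delta=\begin{pmatrix}S&(\delta/a)(S-aI)\\(\delta/a)(I-aS)&S\end{pmatrix}.
\]
It has zero diagonal and three nonzero entries in each row and column. The squares of its new entries sum to $6(1+a^2)\delta^2/a^2=102\delta^2$. All the $3\times3$ matrices here commute. With $3\times3$ prefactors acting on each block,
\[
I-aW_\delta=(I-aS)\begin{pmatrix}I&-\delta O\\-\delta I&I\end{pmatrix},\qquad (I-aS)(I-\delta^2O)=\nu^{-1}(I-a'S).
\]
It follows that
\[
(I-aW_\delta)^{-1}=\nu(I-a'S)^{-1}\begin{pmatrix}I&\delta O\\\delta I&I\end{pmatrix}.
\]
Generate one period of data from $W_\delta$ with $\theta_0=(a,1,0)\T$ and $\sigma_0^2=1$. Then
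\[
(I-a'S)Y_L=\nu X_L+\nu s\,e_L,\qquad (I-a'S)Y_R=\nu X_R+\nu s\,e_R,
\]
where $e_L=\{\varepsilon_L+\delta O(X_R+\varepsilon_R)\}/s$ and $e_R=\{\varepsilon_R+\delta(X_L+\varepsilon_L)\}/s$.

Since $O$ is orthogonal, each of $\xi_L=(X_L\T,e_L\T)\T$ and $\xi_R=(X_R\T,e_R\T)\T$ is $\mathcal N(0,I_6)$. Each triangle on its own therefore has exactly the law of an isolated triangle with parameter $(a',\nu,0)\T$ and disturbance variance $\nu^2s^2$. The two triangles are correlated, with
\[
\Gamma:=\E[\xi_L\xi_R\T]=\delta\begin{pmatrix}0&I/s\\O/s&(I+O)/s^2\end{pmatrix},\qquad\|\Gamma\|_2\le3\delta .
\]

\textbf{Step 4: hiding the links.} Divide the triangles of $W^\circ$ into $n_0$ left and $n_0$ right triangles. Let $P_0$ be the model with network $W^\circ$, parameter $(a',\nu,0)\T$ and $\sigma_0^2=\nu^2s^2$. For a permutation $\psi$ of $\{1,\dots,n_0\}$, let $P_\psi$ be the model in which left triangle $i$ is joined to right triangle $\psi(i)$ as in Step~3, with parameter $(a,1,0)\T$ and $\sigma_0^2=1$. All these models belong to $\mathcal M_n$. Let $\bar P$ be the average of the $P_\psi$.

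There are at most five isolated units. Their data are independent of the rest, with a law that does not depend on $\psi$ and whose parameters differ by $O(\delta^2)$ between $P_0$ and $\bar P$. They add at most $C\sqrt T\delta^2\le1/8$ to the total variation distance, and we omit them from now on.

Transform the data of each triangle and period to $\xi$. This map is invertible and does not depend on $\psi$. In each period, the stacked vector is standard Gaussian under $P_0$. Under $P_\psi$ it has covariance $I+A_\psi$, where
\[
A_\psi=\begin{pmatrix}0&\Pi_\psi\otimes\Gamma\\\Pi_\psi\T\otimes\Gamma\T&0\end{pmatrix}
\]
and $\Pi_\psi$ is the permutation matrix of $\psi$.

We use two Gaussian integrals. If $\|A\|_2,\|A'\|_2<1$, the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ to $\mathcal N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. For mean shifts $m$ and $m'$ of $\mathcal N(0,\sigma^2I)$, the inner product is $\exp(m\T m'/\sigma^2)$.

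Let $C_l$ be the number of cycles of length $l$ in $\psi^{-1}\psi'$. The matrix $A_\psi A_{\psi'}$ is block diagonal, with blocks $\Pi_\psi\Pi_{\psi'}\T\otimes\Gamma\Gamma\T$ and $\Pi_\psi\T\Pi_{\psi'}\otimes\Gamma\T\Gamma$. The matrix $\Pi$ of a cycle of length $l$ satisfies $\det(I-x\Pi)=1-x^l$. The two networks share $C_1$ joined pairs, and $W$ is independent of $(X,Y)$ under each model. Therefore
\[
\E_{P_0}\Big[\frac{dP_\psi}{dP_0}\frac{dP_{\psi'}}{dP_0}\Big]
=e^{102\delta^2C_1/\sigma^2}\prod_{l\ge1}\det\{I_6-(\Gamma\Gamma\T)^l\}^{-TC_l}=\prod_{l\ge1}\alpha_l^{C_l},
\]
where $\alpha_l=\det\{I_6-(\Gamma\Gamma\T)^l\}^{-T}$, with the extra factor $e^{102\delta^2/\sigma^2}$ when $l=1$. Each $\alpha_l\ge1$. For $9\delta^2\le1/2$,
\[
\sum_l\log\alpha_l\le102\delta^2/\sigma^2+12T\sum_l(9\delta^2)^l\le318\epsilon .
\]

For independent uniform $\psi$ and $\psi'$, the permutation $\psi^{-1}\psi'$ is uniform. By the cycle index formula, $1+\chi^2(\bar P,P_0)=\E\prod_l\alpha_l^{C_l}$ is the coefficient of $x^{n_0}$ in
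\[
\exp\Big(\sum_l\frac{\alpha_lx^l}l\Big)=\frac1{1-x}\exp\Big(\sum_l\frac{(\alpha_l-1)x^l}l\Big).
\]
The last exponential has nonnegative coefficients. Hence
\[
1+\chi^2(\bar P,P_0)\le\exp\Big(\sum_l\frac{\alpha_l-1}l\Big)\le\exp\Big(\prod_l\alpha_l-1\Big)\le\exp(e^{318\epsilon}-1).
\]
For small $\epsilon$ we get $\chi^2\le1/16$, so the total variation distance is at most $1/8$. With the isolated units it is at most $1/4$. Since $a'-a\ge\delta^2/2$, the testing bound gives the term $\min\{\sigma^2,1/T\}$.
\end{proof}

\section{Technical notes}

\subsection{Proof of Proposition \ref{prop:compare}}
\begin{proof}
We record the consequences of the hypotheses of LPW that we use. Their Assumptions 1, 3 and 4 imply Assumption~\ref{as:net}. Their Assumptions 6(iv) and 7 give Assumption~\ref{as:iv} for large $n$. Their covariates are independent across units, stationary and geometrically strong mixing, with bounded moments of order greater than four. Davydov's inequality then gives uniformly summable autocovariances. With their Assumption~5, this yields all of Assumption~\ref{as:x} except that $\mu_j=\E X_{jt}$ may be nonzero. Their conditional moment conditions include $\|\E[X_{jt}X_{jt}\T\mid E]\|_2=O_p(1)$.

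\textbf{Part (a).} If $\mu_j\ne0$, let $v=\mu_j/\|\mu_j\|_2$. The conditional moment bound gives $v\T X_{j1}=O_p(1)$. This variable has mean $\|\mu_j\|_2$, and its variance is bounded by independence across units. Hence $\|\mu_j\|_2=O(1)$, and
\begin{equation}\label{eq:mean}
\E\|AX_{jt}\|_2^2\le C\|A\|_F^2\quad\text{for every non-random }A.
\end{equation}

The column of $G_n$ for the first coordinate of $\gamma$ has norm at least $c$. By the Cauchy--Schwarz inequality and \eqref{eq:mean}, $\|W_0\|_F^2\ge n/C$.

Let $m_r$ and $m_c$ be the largest numbers of nonzero entries in a row and in a column of $L_0$. When $L_0\neq0$, LPW assume $\|L_0\|_{\max}=O((m_rm_c)^{-1/2})$ and $m_r,m_c\to\infty$. Thus $\|L_0\|_F^2=O(n/m_c)=o(n)$. The diagonal of $W_0$ is zero, and the off-diagonal entries of $S_0$ are bounded. So $\|W_0\|_F^2\le o(n)+Cm_s$, and therefore $m_s\ge n/C$. Now \eqref{eq:Rstar} gives $\mathcal R^*_{nT}\ge wm_s/n\ge w/C$.

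\textbf{Part (b).} Let $\zeta_n=(1+u_n)/\sqrt n$, which tends to zero. The proof of Theorem~\ref{thm:arb} uses centering only through Lemma~\ref{lem:forms}(a). The bounds on standard deviations in that lemma remain true by \eqref{eq:mean}, because the new terms are linear in the centered covariates, with coefficient vectors $\off(A)\mu_{j'}$ and $\off(A)\T\mu_j$ of norm at most $C\|A\|_F$.

The only change is that $\mathcal B_X(\off A)$ has mean $n^{-1}\mu_j\T\off(A)\mu_{j'}$. By Lemma~\ref{lem:tame}(b), this is $O(\zeta_n/\sqrt n)$ for every matrix $A$ that occurs. So \eqref{eq:jac} and the expansion \eqref{eq:linear} of the oracle still hold, and \eqref{eq:val} gains a term $O(\zeta_n/\sqrt n)$. If $T\le1/\zeta_n$, this term is $o((nT)^{-1/2})$, and both conclusions follow.

If $T>1/\zeta_n$, the time-demeaned data satisfy \eqref{eq:model} and Assumption~\ref{as:x}. Let $\bar Z$ and $\bar\varepsilon$ be the time averages of $Z_t(W_0)$ and $\varepsilon_t$. By Lemma~\ref{lem:tame}(b),
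\[
\E\|\bar Z\|_F^2\le Cn/T+C(1+u_n)^2=o(n).
\]
The regressors have coordinates with bounded second moments, so demeaning changes $G_n$ by $o(1)$. It changes $g_0$ by $n^{-1}\bar Z\T\bar\varepsilon$, whose mean square is at most $C\E\|\bar Z\|_F^2/(n^2T)=o(1/(nT))$. Theorem~\ref{thm:arb} therefore applies to the demeaned data, and the expansion \eqref{eq:linear} is unchanged up to $o_p((nT)^{-1/2})$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
On $\mathcal P_n$, a union bound gives $\P(\|E\|_{\max}>w)\le2n^2n^{-9/2}\to0$. An $n\times n$ matrix with independent centered sub-Gaussian entries of scale $\sigma$ has spectral norm $O_p(\sigma\sqrt n)$ \citep[Theorem 4.4.5]{Ver18}. We may thus take $w_{2n}=\sigma\sqrt n$. On $\mathcal P_n(k)$, \eqref{eq:h} gives $h_3\le C(1/n+k^2w^3)$. Both classes contain the models of Theorem~\ref{thm:low}(b).

(a) Here $w_{2n}=O(1)$ and $\sigma^2=O(\sigma/\sqrt n)$. Theorem~\ref{thm:cent}(c) with $\eta=\eta_0$ gives the upper bound, and Theorem~\ref{thm:low}(b) gives the lower bound.

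(b) Since $T\sigma^2=O(1)$, we have $\sigma/\sqrt n=O((nT)^{-1/2})$, and $\min\{\sigma^2,1/T\}$ is of order $\sigma^2$. This gives the lower bound. For the upper bound, use part (a) if $n\sigma^2\le1$. Otherwise $h_3=O(\sigma^2)$, and Theorem~\ref{thm:cent}(b) with $\eta=\eta_0$ applies.

(c) Suppose the rate $(nT)^{-1/2}$ is attainable. The term $\sigma/\sqrt n$ in Theorem~\ref{thm:low}(b) forces $T\sigma^2=O(1)$. The last term then forces $\sqrt{nT}\sigma^2=O(1)$. Hence $\iota_n=O(1)$.

Conversely, let $\iota_n=O(1)$ and $\eta=\min\{\eta_0,\iota_n\}$. Then $w/\eta\to0$, because $w\to0$ and $w/\iota_n\le3\sqrt{\log n}/(nT)^{1/4}$. In both cases,
\[
\sqrt{nT}\,(\sigma/\sqrt n+\sigma^2/\eta)\le\iota_n+\iota_n^2/\eta=O(\iota_n).
\]
If $n\sigma\le\sqrt T$, then $w_{2n}^2=n\sigma^2\le\sigma\sqrt T\le\iota_n$. If $n\sigma>\sqrt T$, then $T/n\le\sigma\sqrt T\le\iota_n$, so
\[
\sqrt{nT}\,h_3\le C\sqrt{T/n}+C(nT)^{3/4}\sigma^3\le C(\iota_n^{1/2}+\iota_n^3).
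\]
Thus $\sqrt{nT}\,\delta_n=O(\iota_n^{1/2})$ for the selected estimator, and Theorem~\ref{thm:cent} gives both claims.
\end{proof}

\end{document}
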